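\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{proposition}{Proposition:}[section]
\newtheorem{theorem}[proposition]{Theorem:}
\newtheorem{lemma}[proposition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[proposition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Bounded orbits of linear control systems and Haar measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ayala and Da Silva on linear control systems on connected Lie groups. Suppose that the Lie algebra rank condition holds and that the control range is a compact convex neighborhood of the origin. The theorem says that the positive orbit of the identity is bounded if and only if each trajectory from the identity is bounded in positive time, and that this happens exactly when the central subgroup of the drift is compact and its product with the stable subgroup is the whole group. We exclude unstable directions by differentiating the drift at the identity, and we obtain compactness from the invariance of Haar measure. The proof needs no description of recurrent points, no controllability result and no structure theory of compact groups.
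\end{abstract}

{\bf Keywords:} linear control systems, Lie groups, bounded orbits

{\bf Mathematics Subject Classification (2020):} 93B03, 93C05, 22E15.

\section{Introduction}

Linear control systems on Lie groups \cite{AT} generalize the equation $\dot x=Ax+Bu$. The matrix $A$ is replaced by a vector field whose flow consists of automorphisms, and the columns of $B$ by invariant vector fields. The real parts of the eigenvalues of the linearized drift determine stable, central and unstable subgroups $G^-$, $G^0$ and $G^+$ of the state space $G$, and these govern much of the dynamics. For instance, compactness of $G^0$ characterizes bounded control sets under additional hypotheses, namely a finite semisimple center and an open reachable set \cite{ADcentral, DSopen}.

Ayala and Da Silva \cite[Theorem 4.4]{AD} characterized bounded orbits on any connected Lie group. For a system satisfying the Lie algebra rank condition, with a compact convex neighborhood of the origin as control range, they showed that three conditions are equivalent: $G=G^-G^0$ with $G^0$ compact; the positive orbit of the identity is bounded; every trajectory from the identity is bounded in positive time. Their proof is the only one we know. It identifies the bounded orbits of the drift in $G^0$ by means of the adjoint representation, the toral component of the center and the description of the recurrent set in \cite{ADJ}. From this it deduces that the drift is elliptic on $G^0$. It then proves controllability on $G/G^-$, and reaches compactness through the Cartan--Killing form. The converse uses an adapted metric on $G^-$.

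Here we prove the same theorem without these steps. From \cite{AD} we keep the plan of first switching off the control to remove $G^+$, and then projecting onto $G^0$. The first step becomes linear algebra once the drift is translated to the identity. For the second, the projected system preserves the Haar measure of $G^0$, so it cannot map the closure of a bounded open set properly into itself. This yields a nonempty compact subset of $G^0$ that is invariant under all left translations, and such a set is $G^0$. The converse is a one-line induction on the powers of a compact neighborhood of $G^0$. Besides textbook Lie theory and Riemannian geometry, we quote two results: Krener's accessibility theorem, and the existence of the hyperbolic part of the drift, which is already needed to define $G^0$.

The tools have earlier sources. Recurrence of volume-preserving systems was used to prove controllability on compact manifolds by Lobry \cite{Lobry}, and Haar measure was used in this way by G\"ul \cite{Gul} and Jouan \cite{Jouan}. In those works the state space is assumed compact, whereas here compactness is the conclusion. The translated drift appears, in its left-invariant form, in the work of Ayala and Jouan \cite{AJ}. Bounding the reachable set by contraction modulo $G^0$ is the idea behind \cite[Section 4.1]{DS} and \cite{AD}. We express the contraction by an inclusion $\varphi_T(V^2)\subset V$, which is borrowed from the confining automorphisms of Caprace, Cornulier, Monod and Tessera \cite{CCMT}. Finally, we pass from single trajectories to the whole orbit by the classical gliding hump argument.

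Section 2 recalls the definition of the dynamical subgroups. Section 3 contains two lemmas about the drift. Section 4 introduces linear control systems and proves the theorem.

\subsection*{Notations}

Throughout, $G$ is a connected Lie group with identity $e$. Its Lie algebra $\fg$ is viewed both as $T_eG$ and as the space of right-invariant vector fields. For $A,B\subset G$ we write $AB=\{ab: a\in A,\ b\in B\}$, and $A^n$ is the product of $n$ copies of $A$. A set is \emph{bounded} if its closure is compact, so products and inverses of bounded sets are bounded. We fix a right-invariant Riemannian metric on $G$, with distance $\varrho$. It is complete, and hence its closed balls are compact.

\section{Preliminaries}

This section fixes the objects that appear in the statement of the theorem.

\subsection{Linear vector fields}

Let $\XC$ be a \emph{linear} vector field on $G$, meaning that its flow $\{\varphi_t\}_{t\in\R}$ is a one-parameter group of automorphisms. Then $(d\varphi_t)_e=\rme^{t\DC}$ for a derivation $\DC$ of $\fg$, and
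\[
\varphi_t(\exp X)=\exp(\rme^{t\DC}X),\qquad t\in\R,\ X\in\fg.
\]
Let $\DC_{\HC}$ be the \emph{hyperbolic part} of $\DC$, which acts on each generalized eigenspace of $\DC$ as the real part of the eigenvalue. Its eigenspaces $\fg_\lambda$ are $\DC$-invariant and satisfy $[\fg_\lambda,\fg_\mu]\subset\fg_{\lambda+\mu}$. We have $\fg=\fg^-\oplus\fg^0\oplus\fg^+$, where
\[
\fg^-=\bigoplus_{\lambda<0}\fg_\lambda,\qquad \fg^0=\ker\DC_{\HC},\qquad \fg^+=\bigoplus_{\lambda>0}\fg_\lambda .
\]
The following facts are read off from the Jordan form of $\DC$:
\begin{itemize}
\item[(a)] on $\fg^-$, both $\rme^{t\DC}$ and $\rme^{t\DC_{\HC}}$ tend to $0$ as $t\to+\infty$;
\item[(b)] on $\fg^0$, the determinant of $\rme^{t\DC}$ is $1$;
\item[(c)] $\DC\fg^+=\fg^+$, and if $\{\rme^{t\DC}X: t\geq0\}$ is bounded, then $X\in\fg^-\oplus\fg^0$.
\end{itemize}

\subsection{The dynamical subgroups}

By \cite[Theorem 4.1]{ADJ}, there is a flow of automorphisms $\varphi^{\HC}$ of $G$ that commutes with $\varphi$ and has derivation $\DC_{\HC}$. As in \cite{AD}, we put
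\[
G^{\pm}=\exp(\fg^{\pm}),\qquad G^0=\{g\in G:\varphi^{\HC}_t(g)=g\ \text{ for all } t\in\R\},\qquad G^{-,0}=G^-G^0 .
\]
It is immediate from the definition that $G^0$ is a closed subgroup with Lie algebra $\fg^0$ and that $\varphi_t(G^0)=G^0$. The bracket relations show that $\fg^-$ is a nilpotent subalgebra. Since the exponential map of a connected nilpotent group is onto, $G^-$ is the connected Lie subgroup with Lie algebra $\fg^-$.

\section{Flows without unstable directions}

In this section we describe $G$ when $\fg^+=0$, and then show that this case is forced when all forward orbits of $\varphi$ are bounded.

\subsection{The projection onto $G^0$}

\begin{lemma}\label{split}
The equality $G=G^{-,0}$ holds if and only if $\fg^+=0$. In this case:
\begin{enumerate}
\item $\exp(B)G^0$ is a neighborhood of $G^0$ in $G$ for every neighborhood $B$ of $0$ in $\fg^-$;
\item there is a continuous, open, surjective homomorphism $\pi:G\to G^0$ with $\pi\circ\varphi_t=\varphi_t\circ\pi$ for all $t\in\R$.
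\end{enumerate}
\end{lemma}

\begin{proof}
The set $G^{-,0}$ is the image of the smooth map
\[
\psi:\fg^-\times G^0\to G,\qquad \psi(X,h)=\exp(X)h .
\]
If $\psi$ is onto, then $\dim\fg\leq\dim\fg^-+\dim\fg^0$ by Sard's theorem, so $\fg^+=0$.

Conversely, let $\fg^+=0$. Then $\psi$ is a local diffeomorphism at $(0,e)$. Thus $\exp(B)G^0$ is a neighborhood of $e$, and item 1 follows on translating on the right by elements of $G^0$. Moreover, $\fg^-$ is now an ideal, so $G^-$ is normal. Hence $G^-G^0$ is an open subgroup, and it equals $G$.

For $g=\exp(X)h$ with $X\in\fg^-$ and $h\in G^0$, fact (a) gives
\[
\pi(g):=\lim_{s\to+\infty}\varphi^{\HC}_s(g)=\lim_{s\to+\infty}\exp(\rme^{s\DC_{\HC}}X)\,h=h .
\]
The map $\pi$ is onto $G^0$. It is a homomorphism commuting with $\varphi_t$, because each $\varphi^{\HC}_s$ is. Near $e$ it is the second component of the local inverse of $\psi$, so this homomorphism is continuous and open.
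\end{proof}

\subsection{Bounded orbits of the drift}

\begin{lemma}\label{drift}
If $\{\varphi_t(g): t\geq0\}$ is bounded for every $g\in G$, then $\fg^+=0$.
\end{lemma}

\begin{proof}
Translating $\XC(g)$ to the identity gives the smooth map
\[
F:G\to\fg,\qquad F(g)=\frac{d}{ds}\Big|_{s=0}\varphi_s(g)g^{-1}.
\]
It satisfies
\[
F(\varphi_t(g))=\rme^{t\DC}F(g)\qquad\text{and}\qquad (dF)_e=\DC .
\]
For the first identity, apply $\varphi_t$ to the curve that defines $F(g)$. For the second, let $X\in\fg$ and read $c(s,r)=\varphi_s(\exp rX)\exp(-rX)$ in exponential coordinates. Then $\partial_sc(0,r)=F(\exp rX)$ and $\partial_rc(s,0)=\rme^{s\DC}X-X$, and the equality of the mixed partial derivatives at $(0,0)$ gives $(dF)_eX=\DC X$.

By the hypothesis and the first identity, $\{\rme^{t\DC}F(g): t\geq0\}$ is bounded for every $g$. By (c), $F$ takes values in the subspace $\fg^-\oplus\fg^0$, and therefore so does its differential $\DC$. Hence $\fg^+=\DC\fg^+\subset\fg^-\oplus\fg^0$, that is, $\fg^+=0$.
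\end{proof}

\section{Linear control systems}

Fix $Y^1,\ldots,Y^m\in\fg$ and a compact convex set $\Omega\subset\R^m$ with $0\in\inner\Omega$. Let $\UC$ be the set of piecewise constant functions $u:\R\to\Omega$, that is, those with finitely many switches on each bounded interval. The \emph{linear control system} with drift $\XC$ is
\begin{equation}
\dot x(t)=\XC(x(t))+\sum_{i=1}^m u_i(t)Y^i(x(t)),\qquad u\in\UC. \tag{$\Sigma_G$}
\end{equation}
We write $\phi(t,g,u)$ for the solution with $x(0)=g$, and set
\[
\OC^+_t(g)=\{\phi(t,g,u): u\in\UC\},\qquad \OC^+(g)=\bigcup_{t>0}\OC^+_t(g).
\]
The \emph{Lie algebra rank condition} (LARC) asks that no proper $\DC$-invariant subalgebra of $\fg$ contain $Y^1,\ldots,Y^m$.

We use Krener's theorem in the following form (\cite{Krener}; see also \cite[Theorem 8.1]{AS}). If the Lie algebra generated by a family of smooth vector fields spans every tangent space, then the set of points reached from a given point by finitely many forward arcs of these fields has nonempty interior.

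The next properties are standard, and we include their proof for the reader's convenience.

\begin{proposition}\label{basic}
For all $t,s>0$ and $g\in G$:
\begin{enumerate}
\item $\OC^+_t(g)=\OC^+_t(e)\varphi_t(g)$ and $\OC^+_{t+s}(e)=\OC^+_t(e)\varphi_t(\OC^+_s(e))$;
\item the sets $\OC^+_t(e)$ are bounded, contain $e$, and increase with $t$;
\item under the LARC, $\OC^+(e)$ has nonempty interior, so the only subgroup of $G$ containing it is $G$.
\end{enumerate}
\end{proposition}

\begin{proof}
The substitution $x(t)=\varphi_t(y(t))$ turns $\Sigma_G$ into the right-invariant equation
\[
\dot y(t)=\sum_{i=1}^m u_i(t)\,(\rme^{-t\DC}Y^i)(y(t)).
\]
On a bounded time interval, the speed of $y$ in our metric is bounded independently of $u$. Hence solutions exist for all time and $\OC_t^+(e)$ is bounded. Right invariance gives $\phi(t,g,u)=\phi(t,e,u)\varphi_t(g)$, and item 1 follows by concatenating controls. The zero control gives $e\in\OC^+_s(e)$, and then $\OC^+_t(e)\subset\OC^+_{t+s}(e)$ by item 1.

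Since $0\in\inner\Omega$, the fields $\XC+\sum_i v_iY^i$ with $v\in\Omega$ generate a Lie algebra containing $\XC$ and all the $Y^i$. As $[\XC,Y]=-\DC Y$ for $Y\in\fg$, the LARC implies that this algebra contains $\fg$. So Krener's theorem applies. A subgroup with nonempty interior is open, and hence equals the connected group $G$.
\end{proof}

\subsection{Systems with bounded orbits}

We can now prove the theorem of Ayala and Da Silva.

\begin{theorem}\label{main}
For a linear control system $\Sigma_G$ that satisfies the LARC on a connected Lie group $G$, the following are equivalent:
\begin{enumerate}
\item $G=G^{-,0}$ and $G^0$ is compact;
\item $\OC^+(e)$ is bounded;
\item $\{\phi(t,e,u): t\geq0\}$ is bounded for each $u\in\UC$.
\end{enumerate}
\end{theorem}

\begin{proof}
We abbreviate $\OC_t=\OC^+_t(e)$ and $\OC=\OC^+(e)$.

\medskip

$(1\Rightarrow2)$ Let $B$ be a closed ball about $0$ in $\fg^-$. By Lemma \ref{split}, $V=\exp(B)G^0$ is a compact neighborhood of $G^0$. Since $G^0$ is a compact subgroup, continuity of the product gives a neighborhood $B'$ of $0$ in $\fg^-$ with $(\exp(B')G^0)^2\subset V$. By (a), there is $T>0$ with $\rme^{T\DC}B\subset B'$, and so
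\[
\varphi_T(V^2)\subset V .
\]
The open sets $(\inner V)^n$ increase and cover $G$, so the bounded set $\OC_T$ lies in $V^n\subset V^{2n}$ for some $n$. If $\OC_{kT}\subset V^{2n}$, then
\[
\OC_{(k+1)T}=\OC_T\,\varphi_T(\OC_{kT})\subset V^n\,\varphi_T(V^2)^n\subset V^{2n}.
\]
By induction, $\OC=\bigcup_{k\geq1}\OC_{kT}$ lies in the compact set $V^{2n}$.

\medskip

$(2\Rightarrow1)$ By Proposition \ref{basic},
\begin{equation}\label{invariance}
g\,\varphi_t(\OC)\subset\OC\qquad\text{for all } t>0,\ g\in\OC_t .
\end{equation}
The points with bounded forward $\varphi$-orbit form a subgroup. It contains $\OC$, by (\ref{invariance}) with $g=e$, so it is $G$. Lemmas \ref{drift} and \ref{split} now give $G=G^{-,0}$ and the projection $\pi:G\to G^0$.

Let $U$ be the interior of $\pi(\OC)$ in $G^0$, and let $K=\overline U$. Since $\pi$ is open and continuous, $K$ is nonempty and compact. For $t>0$ and $g\in\OC_t$, consider the homeomorphism
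\[
f:G^0\to G^0,\qquad f(x)=\pi(g)\varphi_t(x).
\]
By (\ref{invariance}), $f$ maps $\pi(\OC)$ into itself, so $f(K)\subset K$. By (b), $\varphi_t$ preserves the left Haar measure of $G^0$, and hence so does $f$. As $K$ has finite measure, $K\setminus f(K)$ has measure zero. Its open subset $U\setminus f(K)$ is therefore empty, and taking closures gives $K\subset f(K)$. Thus
\[
\pi(g)\varphi_t(K)=K\qquad\text{for all } t>0,\ g\in\OC_t .
\]
The choice $g=e$ shows that $\varphi_t(K)=K$. So the subgroup $\{g\in G:\pi(g)K=K\}$ contains $\OC$, and it too is $G$. Therefore $G^0=G^0K=K$ is compact.

\medskip

$(2\Rightarrow3)$ Each of these trajectories lies in $\OC$.

\medskip

$(3\Rightarrow2)$ Suppose that $\OC$ is unbounded, and let $g\in\OC$. Steering $e$ to $g$ and then using the zero control shows that $P=\{\varphi_t(g): t\geq0\}$ is part of a trajectory from $e$. So $P$ is bounded. By Proposition \ref{basic},
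\[
\OC=\bigcup_{t\geq1}\OC_t\subset\Big(\bigcup_{t\geq1}\OC^+_t(g)\Big)P^{-1},
\]
and hence $\bigcup_{t\geq1}\OC^+_t(g)$ is an unbounded subset of $\OC$. Starting from $g_0=e$, we can therefore choose successively $t_k\geq1$ and $g_k\in\OC^+_{t_k}(g_{k-1})$ with $\varrho(g_k,e)\geq k$. Because $t_k\geq1$, the corresponding controls concatenate to a single $u\in\UC$, which we take to be zero for negative times. The trajectory $\phi(t,e,u)$, $t\geq 0$, passes through every $g_k$, contradicting condition 3.
\end{proof}

\begin{remark}
The LARC was used only in $(2\Rightarrow1)$, and only to know that $\OC^+(e)$ has nonempty interior. Without it, conditions 2 and 3 remain equivalent and are implied by condition 1. They no longer imply condition 1: for $G=\R$, $\XC(x)=x$ and $Y^1=0$, we have $\OC^+(0)=\{0\}$ and $G^+=G$.
\end{remark}

\end{document}
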